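\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Thin}{\textsc{Thin}}
\newcommand{\Spa}{\textsc{Sparsify}}

\title{Thin-and-Gather: 2-Ruling Sets of Triangle-Free Graphs\\
in $O(\log\log n)$ Rounds of Low-Memory MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kothapalli, Pai, and Pemmaraju (FSTTCS 2020) computed 2-ruling sets in
$O(\log^{1/6}\Delta\cdot\log\log n)$ rounds of Massively Parallel Computation
(MPC) with $O(n^\eps)$ memory per machine, and asked whether
$\mathrm{poly}(\log\log n)$ rounds suffice. Positive answers have so far
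concerned restricted classes such as graphs of small arboricity. To our
knowledge, their bound has remained the best one even for bipartite graphs.

We give a randomized $O(\log\log n)$-round algorithm for all triangle-free
graphs, whatever their degree or density. More generally, given a number $\chi$
such that every closed neighborhood is $\chi$-colorable, the algorithm takes
$O\big((1+\sqrt{\log\chi}/\log^{1/4}n)\log\log n\big)$ rounds with
$\tilde O(m+n^{1+\eps})$ total memory. This is $O(\log\log n)$ for
$\chi\le 2^{\sqrt{\log n}}$. For general $\chi$ we use the unbounded local
running time that the model allows. The question for arbitrary graphs remains
open.

The main tool is a \emph{Thinning Theorem}: if sampled subgraphs can be colored
with few colors, then an independent set covers, within distance two, the nodes
around which these subgraphs expand quickly. In the remaining graph, one can
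gather neighborhoods of quadratically larger radius than the Sample-and-Gather
method allows.
\end{abstract}

\section{Introduction}

In the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV}, a graph
with $n$ nodes and $m$ edges is spread over machines that communicate in
synchronous rounds. The memory of a machine also bounds what it can send and
receive in a round, and local running time is free. The cost of symmetry
breaking depends strongly on this memory. We work in the \emph{low-memory}
regime, in which a machine holds $O(n^\eps)$ words for an arbitrary constant
$0<\eps<1$.

A \emph{$\beta$-ruling set} is an independent set that has a member within
distance $\beta$ of every node. The case $\beta=1$ is the maximal independent
set (MIS) problem. For graphs of maximum degree $\Delta$, Ghaffari and
Uitto~\cite{GU} solve it in
$O(\sqrt{\log\Delta}\log\log\Delta+\sqrt{\log\log n})$ low-memory rounds.
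Kothapalli, Pai, and Pemmaraju~\cite{KPP} obtained
$O(\log^{1/6}\Delta\cdot\log\log n)$ rounds for $\beta=2$. Their work was
motivated by the following question.
\begin{quote}
\emph{Do $\mathrm{poly}(\log\log n)$ rounds of low-memory MPC suffice to find
a 2-ruling set?}
\end{quote}
The answer is yes for graphs of small arboricity~\cite{BBD,GGJ,BLMU}, where
sparsity makes the maximum degree drop quickly. Those graphs have $n^{1+o(1)}$
edges. We know of no earlier improvement on~\cite{KPP} for triangle-free
graphs, or even for bipartite graphs whose bipartition is not given.

\subsection{Main Results}

Call a graph \emph{locally $\chi$-colorable} if each closed neighborhood
induces a $\chi$-colorable subgraph. The locally 2-colorable graphs are exactly
the triangle-free graphs. The results below hold with high probability and use
$\tilde O(m+n^{1+\eps})$ total memory, as does the bound of~\cite{KPP}.

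\begin{enumerate}
\item A 2-ruling set of any triangle-free graph can be computed in
$O(\log\log n)$ rounds (Corollary~\ref{cor:main}). For polynomial $\Delta$
this is an exponential improvement. The same bound holds for graphs with no
cycle of some fixed length, for graphs in which each edge lies in at most
$2^{\sqrt{\log n}}$ triangles, and for graphs of chromatic number at most
$2^{\sqrt{\log n}}$.

\item Given $\chi$, a 2-ruling set of any locally $\chi$-colorable graph can be
computed in
\[
O\left(\Big(1+\frac{\sqrt{\log\chi}}{\log^{1/4}n}\Big)\log\log n\right)
\]
rounds (Theorem~\ref{thm:main}). No coloring is needed as input. For polynomial
$\Delta$, this improves on~\cite{KPP} whenever $\log\chi=o(\log^{5/6}n)$.
\end{enumerate}
We do not settle the question for all graphs. Also, for general $\chi$ (and for
graphs promised only to have small chromatic number), one step colors small
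subgraphs by exhaustive search. This respects the memory bound but may take
exponential local time. The first three classes in item~1 need no such search.

\medskip\noindent
\textbf{Technical Contributions.}
The algorithm of~\cite{KPP} samples nodes at rates that grow by a factor $f$
per step. To simulate $\ell$ steps at once, it gathers radius-$\ell$ balls in a
sampled graph of degree about $f^\ell$. Such a ball can have $f^{\ell^2}$
nodes, so $\ell$ is limited to about $\sqrt{\log_f n}$. We first cover the
nodes that make the balls large. For sufficiently large $f$, the remaining
balls grow by a factor of only $f^2$ per hop, which allows
$\ell=\Theta(\log_f n)$.

The idea is to use distant nodes as a source of randomness. Suppose that a
coloring with few colors is known and that all balls of radius $j+1$ have at
most $\theta$ nodes. Activate nodes with probability somewhat below $1/\theta$.
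Each active node picks a random color and nominates all nodes of that color
within distance $j$. Its nominees are independent, and each of them competes
with few other active nodes. If the ball of radius $j+2$ around $v$ is much
larger than $\theta$, then many active nodes nominate a node within distance
two of $v$. A random tournament makes one of these nominations succeed. Thus
fast growth at \emph{any} radius leads to coverage at distance two.

Two difficulties remain. First, this procedure needs both large balls and a
coloring. We obtain them by alternation: a gathered radius $r$ lets us compute
a better coloring, which lets us bound the growth up to radius $2r$. Second,
when $\Delta>n^\eps$ we can work only with samples, and a growth bound for one
sample says little about the next. We therefore bound the \emph{expected}
growth in a fresh sample, and use concentration of submodular functions to
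transfer that bound to every sample we draw.

\subsection{Other Related Work}

With linear memory per machine, 2-ruling sets take $O(1)$ rounds~\cite{CKPU}.
Deterministic low-memory algorithms appear in~\cite{GP,JKPS}. The closest
result to ours is by Baumecker, Latypov, Maus, and Uitto~\cite{BLMU}, who need
only $O(\log\log\log n)$ rounds when the arboricity is at most
$2^{\mathrm{poly}(\log\log n)}$. We do not improve their bound on that class.
In the \textsc{Local} model, $\mathrm{poly}(\log\log n)$ rounds suffice for
graphs of girth at least seven~\cite{BMU} and for graphs whose radius-4 balls
have polylogarithmic independence number~\cite{FGHMN}. A given $g$-coloring
yields a 2-ruling set in $O(\sqrt g)$ rounds~\cite{SEW}, which is too slow for
the colorings we can compute.

Several of our ingredients are known. The sampling procedure is
from~\cite{KP,BKP}. Ball doubling is from~\cite{LW,Gha}, and the repeated use of
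a gathered ball is from~\cite{BBD}. That a large 2-hop neighborhood helps to
cover a node is central to~\cite{BMU,BLMU}; the Thinning Theorem extends this
principle to larger radii. Random sources were used to estimate ball sizes by
Cohen~\cite{Coh}, and our coloring step uses a randomized form of Linial's
color reduction~\cite{Lin}. Ghaffari and Grunau~\cite{GG} overcome the
$\sqrt{\log n}$ barrier of ball doubling for a different problem, low
out-degree orientation.

\subsection{Technical Preliminaries}

\textbf{Notation.}
Let $N(v)$ and $N^+(v)$ be the open and closed neighborhoods of $v$ in the
input graph $G=(V,E)$, extended to sets by taking unions. For $X\subseteq V$,
let $B_r(v,X)$ be the set of nodes within distance $r$ of $v$ in
$G[X\cup\{v\}]$. Then
\begin{equation}\label{eq:double}
B_{2r}(v,X)=\bigcup_{u\in B_r(v,X)}B_r(u,X).
\end{equation}
A \emph{$p$-sample} contains each node independently with probability
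$\min\{1,p\}$. We call $p$ its \emph{rate}.

Throughout, $n$ is sufficiently large, $\log$ has base two, and constants may
depend on $\eps$. Fix a large constant $c$ and set
\[
\lambda=c\ln n,\qquad Q=2^{c\sqrt{\log n}},\qquad D=n^{\eps/200}.
\]
Every fixed power of $\log n$ is at most $Q$, and every fixed power of $Q$ is at
most $D$. We write ``whp'' for probability $1-1/\mathrm{poly}(n)$. In our
lemmas the failure probability is $n^{-\Omega(c)}$, which permits all the union
bounds below. By a Chernoff bound, a sum of independent indicators with mean at
most $a$, where $a\ge\lambda$, is at most $2a$ whp.

\medskip\noindent
\textbf{MPC primitives.}
Sorting and prefix computations take $O(1)$ rounds~\cite{GSZ}. Hence, in $O(1)$
rounds and $\tilde O(m+n^{1+\eps})$ total memory, every node can compute a
minimum or a sum over its neighbors. Every node can also \emph{look up} at most
$n^{\eps/2}$ stored words by key, for example to test pairs for adjacency.

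\begin{fact}[{\cite[Section 3.3]{KPP}}]\label{fact:mis}
An MIS of a graph with $n$ nodes, $m$ edges and maximum degree $\Delta$ can be
found whp in $O\big((1+\log\Delta/\sqrt{\log n})\log\log n\big)$ rounds of
low-memory MPC with $\tilde O(m+n^{1+\eps})$ total memory.
\end{fact}

\noindent\textbf{Concentration.}
We use the following Chernoff-type bounds.

\begin{fact}[{\cite{BLM}; see \cite[Section 3]{Von}}]\label{fact:sub}
Let $\phi$ be a nonnegative monotone submodular function with marginal values
in $[0,1]$, and let $\xi=\phi(Y)$ for a sample $Y$. For $t>0$,
\[
\Pr[\xi\ge\E\xi+t]\le e^{-t^2/(2\E\xi+2t/3)},\qquad
\Pr[\xi\le\E\xi-t]\le e^{-t^2/(2\E\xi)}.
\]
\end{fact}
For $0<\delta\le1$, the value $t=\delta\,\E\xi+\lambda/\delta$ satisfies
$t^2\ge4\lambda\E\xi$ and $t^2\ge\lambda t$. Therefore
\begin{equation}\label{eq:conc}
\Pr\big[\,|\xi-\E\xi|>\delta\,\E\xi+\lambda/\delta\,\big]\le2e^{-\lambda/2}.
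\end{equation}

\section{The Thinning Theorem}\label{sec:thin}

In this section $G$ is arbitrary, and colorings of sampled subgraphs are
assumed to be available. Section~\ref{sec:color} will construct them.

\subsection{Selecting an independent set by a tournament}

Let $W\subseteq V$. Suppose that each $w\in W$ has a set $S(w)\subseteq V$ of
\emph{sources} and a color $\gamma(w)\in\{1,\dots,g\}$, and that adjacent nodes
with a common source have different colors. For $T\subseteq W$ write
$S(T)=\bigcup_{w\in T}S(w)$, and let $\Gamma(w)=S(N(w)\cap W)$.

The \emph{tournament with parameter $\theta\ge1$} is the following experiment.
Let $d=\lceil\sqrt{\log n}\rceil$. Each $y\in V$ makes three independent
choices:
\begin{itemize}
\item it becomes \emph{active} with probability $1/(\theta Q)$;
\item it draws a uniform color $\hat\gamma(y)\in\{1,\dots,g\}$;
\item it draws a function $h_y:V\to\{0,1\}$ whose values are unbiased and
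$d$-wise independent, which takes $O(d\log n)$ bits.
\end{itemize}
For nodes $y<z$, we say that $y$ \emph{beats} $z$ if $h_y(z)\ne h_z(y)$, and
that $z$ beats $y$ otherwise. A node $w\in W$ is \emph{selected} if some active
$y\in S(w)$ has $\hat\gamma(y)=\gamma(w)$ and beats every active node of
$\Gamma(w)\setminus\{y\}$.

Pairwise matches are used because many sources may face the same rival. With
random priorities, one lucky rival could defeat them all.

\begin{lemma}\label{lem:tour}
The selected nodes form an independent set. If $|\Gamma(w)|\le\theta$ for all
$w\in W$, then any fixed $T\subseteq W$ with $|S(T)|\ge g\theta Q^2$ contains a
selected node whp.
\end{lemma}
\begin{proof}
Suppose that adjacent nodes $w,w'$ are selected through sources $y,y'$. If
$y=y'$, then $w$ and $w'$ share a source and a color, which is excluded.
Otherwise $y'\in\Gamma(w)$ and $y\in\Gamma(w')$, so each of $y,y'$ beats the
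other. This is also impossible.

For the second statement, fix for each $y\in S(T)$ a node $w_y\in T$ with
$y\in S(w_y)$. Call $y$ \emph{good} if it is active and
$\hat\gamma(y)=\gamma(w_y)$. These events are independent and at least $Q$ of
them are expected to occur, so whp there are at least $Q/2$ good sources. A set
$\Gamma(w)$ has more than $d$ active nodes with probability at most
$\theta^{d}(\theta Q)^{-d}\le n^{-c}$. Fix activations and colors for which
there are at least $Q/2$ good sources and no $\Gamma(w)$ has more than $d$
active nodes.

Draw an arc from each good $y$ to every other good node in $\Gamma(w_y)$.
Out-degrees are at most $d$, so the underlying graph is $2d$-degenerate. It
therefore has an independent set $F$ with $|F|\ge Q/(4d+2)$. Now fix $h_z$ for
all $z\notin F$. Each $y\in F$ has to beat at most $d$ nodes, none of which is
in $F$. This event depends only on $h_y$ and has probability at least $2^{-d}$.
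The probability that no $w_y$ is selected is thus at most
$\exp(-2^{-d}Q/(4d+2))\le n^{-c}$.
\end{proof}

\subsection{Walks through independent samples}

Fix sets $U_0\supseteq U_1\supseteq\cdots$ and let $Y_0,Y_1,\dots$ be
independent $p$-samples. Define
\begin{equation}\label{eq:S}
S_0(v)=\{v\},\qquad
S_{j+1}(v)=\bigcup_{u\in N(v)\cap Y_j\cap U_j}S_j(u),\qquad
\mu_j(v)=\E\,|S_j(v)|.
\end{equation}
Thus $S_j(v)$ is the set of endpoints $u_0$ of walks $v,u_{j-1},\dots,u_0$ with
$u_k\in Y_k\cap U_k$ for all $k$. The number $\mu_j(v)$ is a deterministic
function of $U_0,\dots,U_{j-1}$, and it cannot increase when these sets shrink.

\begin{lemma}\label{lem:walk}
Fix $v\in V$, $1\le j\le\log n$, and $b\ge1$. The following implication holds
whp: if $|S_k(u)|\le b$ for all $k<j$ and $u\in U_k$, then
\[
\mu_j(v)/2-bQ\ \le\ |S_j(v)|\ \le\ 2\mu_j(v)+bQ .
\]
\end{lemma}
\begin{proof}
Let $\Phi_k=\E\big[\,|S_j(v)|\ \big|\ Y_0,\dots,Y_{k-1}\big]$, so that
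$\Phi_0=\mu_j(v)$ and $\Phi_j=|S_j(v)|$. For $k<j$, let $P_k$ be the set of
$u\in U_k$ for which there is a walk $v,u_{j-1},\dots,u_{k+1},u$ with
$u_t\in Y_t\cap U_t$ for $k<t<j$. Then
\[
S_j(v)=\bigcup_{u\in Y_k\cap P_k}S_k(u).
\]
The sets $S_k(u)$ depend only on the samples before $Y_k$, and $P_k$ depends
only on the samples after $Y_k$.

Fix $Y_0,\dots,Y_{k-1}$ such that $|S_k(u)|\le b$ for all $u\in U_k$. For each
value of $P_k$, the size of the union is a coverage function of $Y_k$ with
marginal values in $[0,b]$. As an average of such functions, $\Phi_{k+1}$ is
nonnegative, monotone and submodular in $Y_k$, with marginal values in $[0,b]$.
Its mean is $\Phi_k$. Apply~\eqref{eq:conc} to $\Phi_{k+1}/b$ with
$\delta=1/(2j)$. Except with probability $2e^{-\lambda/2}$,
\[
|\Phi_{k+1}-\Phi_k|\le\delta\Phi_k+2j\lambda b .
\]
By a union bound over $k$, whp either the hypothesis of the implication fails
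or all $j$ inequalities hold. In the latter case, $(1+\delta)^j\le2$ and
$(1-\delta)^j\ge1/2$ give
\[
\Phi_0/2-2j^2\lambda b\le\Phi_j\le2\Phi_0+4j^2\lambda b .
\]
The lemma follows because $4j^2\lambda\le Q$.
\end{proof}

The next lemma compares these walks with balls in a single sample.

\begin{lemma}\label{lem:bfs}
Let $j\ge1$ and $v\in U'\subseteq U_{j-1}$, and let $X$ be a $p$-sample. The
number of nodes at distance exactly $j$ from $v$ in $G[(U'\cap X)\cup\{v\}]$ is
stochastically dominated by $|S_j(v)|$.
\end{lemma}
\begin{proof}
Generate $X$ during a breadth-first search, starting with $L_0=\{v\}$. In step
$t=1,\dots,j$, examine the nodes of $U'\setminus\{v\}$ that are adjacent to
$L_{t-1}$ and have not been examined before. Put such a node in $X$, and in
$L_t$, exactly when it belongs to $Y_{j-t}$. Decide all remaining nodes by new
coins. Each node is decided once, by a coin that has not yet been inspected, so
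$X$ is a $p$-sample. The set $L_j$ consists of the nodes at distance exactly
$j$. Each of them ends a walk $v,u_{j-1},\dots,u_0$ with
$u_k\in Y_k\cap U'$, so $L_j\subseteq S_j(v)$.
\end{proof}

\subsection{Covering the nodes of fast growth}

Algorithm~\ref{alg:thin} enforces the thresholds $\theta_i=DK^i$ one radius at a
time. Each iteration uses its own samples and its own tournament. We say that
\emph{$g$-colorings are available} if iteration $i$ is supplied with a coloring
$\gamma_i$ of $G[U\cap Y^i_i]$ that uses $g$ colors, is proper whp, and depends
on no randomness of the algorithm other than $Y^i_i$ and random bits of its own.

\begin{algorithm}[ht]
\caption{\Thin$(U,p,\ell,K)$}\label{alg:thin}
$U_0\leftarrow U$\;
\For{$i=0$ \KwTo $\ell-2$}{
Take fresh $p$-samples $Y^i_0,\dots,Y^i_{i+1}$\;
Let $S^i_k$ be the sets~\eqref{eq:S} for these samples and $U_0,\dots,U_i$\;
Run the tournament on $W_i=Y^i_i\cap U_i$ with sources $S^i_i(w)$, colors
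$\gamma_i$, and parameter $3\theta_i$; let $J_i$ be the selected set\;
$U_{i+1}\leftarrow U_i\setminus\Big(N^+(J_i)\cup
N\big(N(J_i)\cap Y^i_{i+1}\cap U_i\big)\Big)$\;
}
\Return $J=\bigcup_iJ_i$ and $U'=U_{\ell-1}$\;
\end{algorithm}

\begin{theorem}[Thinning Theorem]\label{thm:thin}
Let $G[U]$ have maximum degree at most $\Delta$. Let $p\le D/\Delta$,
$2\le\ell\le\log n$, and $K\ge12gQ^2$, and suppose that $g$-colorings are
available. Then \Thin$(U,p,\ell,K)$ has the following properties.
\begin{enumerate}
\item[(i)] Whp $J\subseteq U$ is independent. Every node of $U\setminus U'$ is
within distance two of $J$.
\item[(ii)] If $X$ is a $p$-sample independent of the execution, then whp
$|B_\ell(v,U'\cap X)|\le DK^\ell$ for all $v\in U'$.
\item[(iii)] The algorithm uses at most $\ell^2$ samples. If $X^*$ contains all
of them, then the membership of $v\in U$ in $J$ and in $U'$ is determined by the
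subgraph induced by $B_{3\ell}(v,U\cap X^*)$, with each node labeled by its
identifier, random choices and colors.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $J_i$ is independent whp by Lemma~\ref{lem:tour}, and later iterations
select only nodes outside $N^+(J_i)$. Iteration $i$ removes only nodes within
distance two of $J_i$. This proves~(i).

For (ii), consider the property
\[
(\mathrm P_i)\qquad \mu_{i+1}(v)\le\theta_i\quad\text{for all }v\in U_i .
\]
Here $U_0,\dots,U_i$ are regarded as fixed, and the expectation in $\mu_{i+1}$ is
over fresh samples. Property $(\mathrm P_0)$ holds because
$\mu_1(v)\le p\Delta\le D$.

\begin{claim}\label{cl:upper}
Fix $U_0,\dots,U_i$ satisfying $(\mathrm P_0),\dots,(\mathrm P_i)$, where
$i<\ell$. For fresh samples, whp $|S_{k+1}(u)|\le3\theta_k$ for all $k\le i$ and
$u\in U_k$.
\end{claim}
\begin{proof}
We use induction on $k$ and Lemma~\ref{lem:walk} with $j=k+1$. For $k=0$ its
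hypothesis holds with $b=1$. For $k\ge1$ it holds with $b=3\theta_{k-1}$, by the
induction hypothesis and because the sets $U_t$ are nested. In both cases
$bQ\le\theta_k$, since $Q\le D$ and $3Q\le K$. Hence
$|S_{k+1}(u)|\le2\theta_k+bQ\le3\theta_k$.
\end{proof}

\begin{claim}\label{cl:step}
Let $i\le\ell-2$. If $(\mathrm P_0),\dots,(\mathrm P_i)$ hold before iteration
$i$, then whp $(\mathrm P_{i+1})$ holds after it.
\end{claim}
\begin{proof}
Condition on the earlier iterations. This fixes $U_0,\dots,U_i$ and reveals
nothing about the samples of iteration $i$. By Claim~\ref{cl:upper}, whp every
$w\in W_i$ has $|\Gamma(w)|=|S^i_{i+1}(w)|\le3\theta_i$.

For $v\in U_i$, define
\[
T_v=W_i\cap N\big(N(v)\cap Y^i_{i+1}\cap U_i\big).
\]
If a node of $T_v$ is selected, then $v\notin U_{i+1}$. The set of sources
$S(T_v)$ is exactly the set $S_{i+2}(v)$ of~\eqref{eq:S} for the samples of
iteration $i$ and the sequence $U_0,\dots,U_i,U_i$, in which the last set is
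repeated. Let $\hat\mu(v)=\E|S(T_v)|$, and call $v$ \emph{heavy} if
$\hat\mu(v)>\theta_{i+1}$. The heavy nodes are determined by $U_0,\dots,U_i$.

By Claim~\ref{cl:upper}, whp the hypothesis of Lemma~\ref{lem:walk} holds for
this sequence with $j=i+2$ and $b=3\theta_i$. So whp every heavy $v$ satisfies
\[
|S(T_v)|\ \ge\ K\theta_i/2-3\theta_iQ\ \ge\ K\theta_i/4\ \ge\
g\cdot3\theta_i\cdot Q^2 .
\]
Fix samples with these properties, and a proper coloring $\gamma_i$. The
tournament uses independent randomness, so by Lemma~\ref{lem:tour} it removes
all heavy nodes whp. Since $U_{i+1}\subseteq U_i$, every $v\in U_{i+1}$ then has
$\mu_{i+2}(v)\le\hat\mu(v)\le\theta_{i+1}$.
\end{proof}

By Claim~\ref{cl:step}, whp $(\mathrm P_0),\dots,(\mathrm P_{\ell-1})$ all hold.
Fix such an execution. By Lemma~\ref{lem:bfs} and Claim~\ref{cl:upper}, for each
$v\in U'$ and $1\le j\le\ell$, whp at most $3\theta_{j-1}$ nodes are at distance
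exactly $j$ from $v$ in $G[(U'\cap X)\cup\{v\}]$. Consequently
\[
|B_\ell(v,U'\cap X)|\le1+3D\sum_{j<\ell}K^j\le DK^\ell ,
\]
which proves (ii).

For (iii), the number of samples is $\sum_{i=0}^{\ell-2}(i+2)\le\ell^2$. We show
by induction that the labeled ball $B_{3i}(v,U\cap X^*)$ determines the outcome
of the first $i$ iterations at $v$. This is trivial for $i=0$. The outcome of
iteration $i$ at $v$ depends on which nodes of $B_2(v,U\cap X^*)$ lie in $U_i$
and which are selected. Whether $w$ is selected depends on its color, on the
sets $S^i_i(w)$ and $S^i_{i+1}(w)$, and on the random choices of their members.
These sets are defined by walks inside $U\cap X^*$. On such a walk, the node
$u_k$ is within distance $3+i-k$ of $v$, and we need only its sample bits and
its membership in $U_k$. By induction, that membership is determined within a
further distance $3k$. The total distance is $3+i+2k\le3(i+1)$.
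\end{proof}

\section{Fast 2-Ruling Set Algorithms}

The algorithm maintains an independent set $I$ and the set $U$ of nodes at
distance more than two from $I$. To \emph{commit} an independent set
$J\subseteq U$ means to add $J$ to $I$ and delete from $U$ all nodes within
distance two of $J$ in $G$. This takes $O(1)$ rounds and keeps $I$ independent.
We first recall the sampling procedure, then use it to obtain colorings, and
finally combine both with the Thinning Theorem.

\subsection{Sparsifying one range of degrees}

Algorithm~\ref{alg:sparsify} is the procedure of~\cite{KP,BKP}, stopped when the
sampling rate reaches $p$. We include its short analysis for our parameters.

\begin{algorithm}[ht]
\caption{\Spa$(U,p,\ell)$, with $f=D^{1/\ell}$ and $q_t=pf^{t-\ell}$}
\label{alg:sparsify}
$A_0\leftarrow U$\;
\For{$t=1$ \KwTo $\ell$}{
$Z_t\leftarrow$ the intersection of $A_{t-1}$ with a fresh $q_t$-sample\;
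$A_t\leftarrow A_{t-1}\setminus N^+(Z_t)$\;
}
\Return $Z=\bigcup_tZ_t$ and $A=A_\ell$\;
\end{algorithm}

\begin{lemma}\label{lem:sparsify}
Let $G[U]$ have maximum degree at most $\Delta$, and let $p\le D/\Delta$ and
$f\ge2$. Then $U\setminus A\subseteq N^+(Z)$. Whp $G[Z]$ has maximum degree at
most $2f\lambda$ and $G[A]$ has maximum degree at most $\lambda/p$.
\end{lemma}
\begin{proof}
The first statement is immediate. A node with more than $\lambda/q_t$ neighbors
in $A_{t-1}$ belongs to $A_t$ with probability at most $e^{-\lambda}$. So whp
$G[A_t]$ has maximum degree at most $\lambda/q_t$ for all $t\ge1$. This also
holds for $t=0$, because $q_0=p/D\le1/\Delta$. A node of $A_{t-1}$ therefore has
at most $q_t\lambda/q_{t-1}=f\lambda$ neighbors in $Z_t$ in expectation, and at
most $2f\lambda$ whp. No edge joins two different sets $Z_t$.
\end{proof}

The rates $q_1,\dots,q_\ell$ sum to at most $2p$. Moreover, a node is affected
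only by its sampled neighbors. Hence, if $X^*$ contains all the samples, the
state of $v$ after any $r$ further steps is determined by the subgraph induced
by $B_r(v,U\cap X^*)$, labeled with current states and sample bits.

\subsection{Coloring a sample}\label{sec:color}

After \Spa, we \emph{prune} as follows. Run the tournament on $W=Z$ with
$S(w)=\{w\}$, one color, and parameter $2f\lambda$, and commit the selected set.
This takes $O(1)$ rounds, since each node of $Z$ needs only the choices of its
at most $2f\lambda\le2D\lambda$ neighbors in $Z$. Let
$\kappa=\lceil2f\lambda Q^2\rceil$. Apply Lemma~\ref{lem:tour} to the set of
nodes of $Z$ within distance two of a given node. It shows that whp
\begin{equation}\label{eq:few}
\text{every node still in $U$ has fewer than $\kappa$ nodes of $Z$ within
distance two.}
\end{equation}
The next lemma is the only place where we use an assumption on $G$.

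\begin{lemma}\label{lem:color}
Let $G$ be locally $\chi$-colorable. Fix an outcome of \Spa\ and pruning that
satisfies Lemma~\ref{lem:sparsify} and~\eqref{eq:few}, and let $Y$ be a fresh
$p$-sample. Whp a proper coloring of $G[U\cap Y]$ from a fixed palette of
$g\le\chi fQ^3$ colors can be computed in $O(1)$ rounds.
\end{lemma}
\begin{proof}
Let $W=U\cap Y$. Its nodes are of two \emph{kinds}: those in $A$ and those
outside $A$. Give each $w\in W$ an \emph{anchor} $a(w)$. If $w\in A$, let
$a(w)=w$. Otherwise let $a(w)$ be the smallest node of $N^+(w)\cap Z$.

The nodes with a common anchor $a$ form a \emph{cell}. A cell lies in $N^+(a)$,
so it is $\chi$-colorable. Since $a$ belonged to $U$ before pruning, it has at
most $\Delta$ neighbors in $U$. As $p\Delta\le D$, the cell has at most $2D+1$
nodes whp. Collect each cell and its edges on one machine, and color it with
$\chi$ colors. Exhaustive search does this in $O(D^2)$ space.

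The \emph{rivals} of $w$ are the anchors $a(x)\ne a(w)$ of its neighbors
$x\in W$ of the same kind. If $w\notin A$, its rivals are nodes of $Z$ within
distance two, so there are at most $\kappa$ of them. If $w\in A$, it has at most
$\lambda/p$ neighbors in $A$, so whp it has at most $2\lambda\le\kappa$ rivals.

Each anchor $a$ draws independent uniform values
$\rho_j(a)\in\{1,\dots,2\kappa\}$ for $1\le j\le\lceil2\lambda\rceil$. Node $w$
takes the first index $j$ at which $\rho_j(a(w))$ differs from $\rho_j(a')$ for
all its rivals $a'$. Each index works independently with probability at least
$1/2$, so whp there is one. The color of $w$ is the tuple
\[
\big(\text{kind of }w,\ \ j,\ \ \rho_j(a(w)),\ \
\text{color of $w$ in its cell}\big).
\]
Consider adjacent nodes with the same kind and index. If their anchors differ,
so do their third entries. If their anchors agree, their last entries differ.
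The coloring is therefore proper, and its palette has
$4\lceil2\lambda\rceil\kappa\chi\le\chi fQ^3$ colors. Whp each $w$ has at most
$2D$ neighbors in $W$, so it can look up everything it needs in $O(1)$ rounds.
\end{proof}

\subsection{Finishing the 2-ruling set computation}

For $s\ge0$, let
\[
r_s=2^s\qquad\text{and}\qquad f_s=D^{1/r_s}.
\]
Let $\sigma$ be the least $s$ with $f_s<\chi Q^6$. Either $f_\sigma=D$ or
$f_\sigma=\sqrt{f_{\sigma-1}}$. In both cases $f_\sigma\ge Q^3$, and hence
$r_\sigma\le\sqrt{\log n}$ and $\sigma\le\log\log n$. Put
\[
\tau=\left\lceil\frac{\sqrt{\log f_\sigma}}{\log^{1/4}n}\right\rceil
=O\left(1+\frac{\sqrt{\log\chi}}{\log^{1/4}n}\right).
\]
The quantity $x$ inside the ceiling is at least one, so $x\le\tau\le2x$. Since
$\log f_\sigma=x^2\sqrt{\log n}$, we get
\begin{equation}\label{eq:tau}
2\ \le\ f_\sigma^{1/\tau}\ \le\ 2^{\tau\sqrt{\log n}} .
\end{equation}

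Algorithm~\ref{alg:main} gives the whole computation. An iteration of its outer
loop is an \emph{epoch}. The iterations of the inner loop are \emph{stages}
$0,\dots,\sigma-1$, and the rest of the epoch is stage $\sigma$.

\begin{algorithm}[ht]
\caption{\textsc{Thin-and-Gather}$(G,\chi)$}\label{alg:main}
$I\leftarrow\emptyset$,\quad $U\leftarrow V$,\quad $\Delta\leftarrow n$\;
\While{$\Delta\ge1$}{
$p_s\leftarrow D/(\Delta\log^{2s}n)$ for $0\le s\le\sigma$\;
\For{$s=0$ \KwTo $\sigma-1$}{
Run \Spa$(U,p_s,r_s)$ and prune\;
Run \Thin$(U,p_s,2r_s,f_s^2)$ with the colorings of Lemma~\ref{lem:color}, and
commit $J$\;
}
$(Z,A)\leftarrow$ \Spa$(U,p_\sigma,\tau r_\sigma)$\;
Commit an MIS of $G[Z]$\;
$\Delta\leftarrow\Delta/\sqrt D$\;
}
\Return $I\cup U$\;
\end{algorithm}

\begin{lemma}\label{lem:correct}
Let $G$ be locally $\chi$-colorable. Algorithm~\ref{alg:main} has $O(1)$ epochs.
Whp $G[U]$ has maximum degree at most $\Delta$ at the start of each epoch, and
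the output is a 2-ruling set.
\end{lemma}
\begin{proof}
There are at most $400/\eps+1$ epochs. Suppose that the degree bound holds at
the start of an epoch. It then holds throughout the epoch, since $U$ only
shrinks.

In a stage $s<\sigma$, \Spa\ runs with $f=f_s\ge\chi Q^6$. Apply
Lemma~\ref{lem:color} separately to each sample $Y^i_i$ of \Thin, with
independent random values. This makes $g$-colorings available, with
\[
12gQ^2\le12\chi f_sQ^5\le f_s^2 .
\]
Also $2r_s\le r_\sigma\le\sqrt{\log n}$. So Theorem~\ref{thm:thin} applies, and
whp every committed set is an independent subset of the current $U$.

In stage $\sigma$, \Spa\ runs with $f=f_\sigma^{1/\tau}\ge2$. An MIS of $G[Z]$
has a member within distance two of every node of $N^+(Z)$, so afterwards
$U\subseteq A$. By Lemma~\ref{lem:sparsify}, whp $G[U]$ now has maximum degree
at most
\[
\lambda/p_\sigma=\Delta\lambda(\log n)^{2\sigma}/D\le\Delta/\sqrt D ,
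\]
where we used $\sigma\le\log\log n$. This maintains the degree bound. When the
loop ends, $G[U]$ has no edges. No node of $U$ is adjacent to $I$, and all other
nodes are within distance two of $I$. Hence $I\cup U$ is a 2-ruling set.
\end{proof}

\begin{lemma}\label{lem:mpc}
Let $G$ be locally $\chi$-colorable. Whp an epoch can be executed in
$O(\tau\log\log n)$ rounds of low-memory MPC with $\tilde O(m+n^{1+\eps})$ total
memory.
\end{lemma}
\begin{proof}
Each node makes all its random choices for the epoch in advance. They occupy
polylogarithmically many bits, and rounding probabilities to $O(\log n)$ bits
has a negligible effect. Let $X_s$ be the union of all samples of stages
$s,\dots,\sigma$.

In stage $s$, the rates used by \Spa\ sum to at most $2p_s$. If $s<\sigma$,
\Thin\ uses at most $(2r_s)^2\le\log n$ further samples of rate $p_s$. So nodes
belong to $X_s$ independently, each with probability at most
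\begin{equation}\label{eq:rate}
\sum_{t\ge s}(2+\log n)p_t\le p_s\log^2n .
\end{equation}
We maintain the following invariant whp.
\begin{quote}
At the start of stage $s$, each $v\in U$ stores the set $B_{r_s}(v,U\cap X_s)$,
and this set has at most $D^5$ nodes.
\end{quote}
For $s=0$, the bound~\eqref{eq:rate} shows that whp $v$ has at most $2D\log^2n$
neighbors in $U\cap X_0$. They can be collected by sorting.

\emph{Stages $s<\sigma$.}
By three applications of~\eqref{eq:double}, each $v\in U$ obtains
$B_{8r_s}(v,U\cap X_s)$, which has at most $D^{40}$ nodes. It looks up the edges
among these nodes and their labels, and it refreshes the labels whenever they
change. Each such operation takes $O(1)$ rounds and at most
$D^{81}\le n^{\eps/2}$ words per node. The same space suffices for the local
simulations, which store polylogarithmically many subsets of the ball for each
node in it.

Node $v$ first simulates the $r_s$ steps of \Spa\ inside its ball. Pruning takes
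$O(1)$ rounds. The fewer than $2r_s$ colorings needed by \Thin\ concern the sets
$U\cap Y^i_i$, which are known before \Thin\ starts, so they are computed in
parallel in $O(1)$ rounds. By Theorem~\ref{thm:thin}(iii), radius $6r_s$ then
suffices to simulate \Thin. After $J$ is committed, each remaining $v$ extracts
$B_{2r_s}(v,U\cap X_{s+1})$ from its stored ball. The stage takes $O(1)$ rounds
in total.

We must bound the size of this last ball. The samples of later stages have
affected which nodes were stored, but they have not affected any decision of
Algorithm~\ref{alg:main}. So $X_{s+1}$ is independent of its execution up to
this point. By~\eqref{eq:rate}, a node belongs to $X_{s+1}$ with probability at
most $p_{s+1}\log^2n=p_s$. We may therefore regard $X_{s+1}$ as a subset of an
independent $p_s$-sample. After the commit, $U$ is contained in the set $U'$
returned by \Thin. Theorem~\ref{thm:thin}(ii) now gives, whp,
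\[
|B_{r_{s+1}}(v,U\cap X_{s+1})|\le D\,(f_s^2)^{2r_s}=D^5
\qquad\text{for all }v\in U,
\]
which restores the invariant.

\emph{Stage $\sigma$.}
The stored balls allow us to simulate $r_\sigma$ steps of \Spa\ at a time.
Refreshing the labels after each block, we finish all $\tau r_\sigma$ steps in
$O(\tau)$ rounds. By Lemma~\ref{lem:sparsify} and~\eqref{eq:tau}, whp $G[Z]$ has
maximum degree $2^{O(\tau\sqrt{\log n})}$. Pad it with isolated nodes to $n$
nodes. Fact~\ref{fact:mis} then yields an MIS in $O(\tau\log\log n)$ rounds.

The epoch takes $O(\sigma+\tau\log\log n)=O(\tau\log\log n)$ rounds.
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:mpc} together prove the main result.

\begin{theorem}\label{thm:main}
Fix $0<\eps<1$. Given $\chi$ and a locally $\chi$-colorable graph with $n$ nodes
and $m$ edges, a 2-ruling set can be computed whp in
\[
O\left(\Big(1+\frac{\sqrt{\log\chi}}{\log^{1/4}n}\Big)\log\log n\right)
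\]
MPC rounds, with $O(n^\eps)$ memory per machine, $\tilde O(m+n^{1+\eps})$ total
memory, and unrestricted local running time.
\end{theorem}

\begin{corollary}\label{cor:main}
With the same memory bounds, a 2-ruling set can be computed whp in
$O(\log\log n)$ rounds for each of the following classes:
\begin{enumerate}
\item[(a)] triangle-free graphs;
\item[(b)] graphs with no cycle of length exactly $k$, for any fixed $k\ge3$;
\item[(c)] graphs in which every edge lies in at most $2^{\sqrt{\log n}}$
triangles;
\item[(d)] graphs of chromatic number at most $2^{\sqrt{\log n}}$.
\end{enumerate}
In cases (a)--(c), greedy coloring can replace the exhaustive search in
Lemma~\ref{lem:color}.
\end{corollary}
\begin{proof}
In (a), open neighborhoods are independent sets. In (b), they contain no path on
$k-1$ nodes, so they are $(k-3)$-degenerate. In (c), they induce graphs of
maximum degree at most $2^{\sqrt{\log n}}$. In these three cases, greedy
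coloring in a degeneracy order colors any subset of a closed neighborhood with
at most $2^{\sqrt{\log n}}+2$ colors. In (d), the whole graph can be colored with
that many colors. Apply Theorem~\ref{thm:main} with
$\chi=\lfloor2^{\sqrt{\log n}}\rfloor+2$.
\end{proof}

\noindent\textbf{Remark:}
If $m\ge n^{1+\delta}$ for a constant $\delta>0$, we can run the algorithm with
$\min\{\eps,\delta\}$ in place of $\eps$. The total memory is then $\tilde O(m)$.

\section{Conclusions and Future Work}

High degrees and high density do not by themselves prevent an
$O(\log\log n)$-round 2-ruling set algorithm. A family of graphs that needs more
rounds must contain neighborhoods of chromatic number greater than
$2^{\sqrt{\log n}}$. Our method loses its power as this number grows. A source
can select only one node of a clique, so a distant node may reach many sources
without having a good chance of being covered. Whether
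$\mathrm{poly}(\log\log n)$ rounds suffice for all graphs remains open, and
$K_4$-free graphs are a natural next case. It would also be useful to obtain
Theorem~\ref{thm:main} with $\tilde O(m+n)$ total memory at every density.

\end{document}
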